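# Cycle Length Governs How Many Opponents Ranking-Based Coevolution Needs to Find a Strict Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive coevolutionary algorithms judge strategies against a set of opponents, the evaluation environment. Opponents that rank strategies in diverse ways are known to help on a benchmark with three possible rankings, and it has been asked whether the idea survives when there are many. We study this question for finite zero-sum games with a strict pure equilibrium, and for algorithms that see only how each opponent ranks the other side.

The decisive parameter is the *cycle number* $c$, the size of the largest subgame that is ranked like $(i-j)\bmod c$. With at most $N$ strategies per player, an archive that repeatedly admits a uniformly random undominated pair contains the equilibrium after $O(c\log N)$ admissions in expectation, however many rankings the game has. For $2\le c\le N^{1-\varepsilon}$, every ranking-based algorithm needs $\Omega(c\log N)$ distinct opponents in the worst case. Without a shared archive, a niching algorithm finds the equilibrium with $O(N\log^2N)$ expected comparisons for every $c$, and $\Omega(N\log N)$ are necessary in the worst case. The bounds count opponents and comparisons, not internal computation.

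**Keywords:** Competitive coevolution · Archives · Black-box complexity · Intransitivity.

## 1 Introduction

A competitive coevolutionary algorithm (CoEA) has no fixed fitness function. What it learns about a strategy depends on the opponents that the strategy meets. In an intransitive game, these opponents may disagree so strongly that the population keeps changing without approaching a solution. A basic task for the theory of CoEAs is therefore to say which opponents an algorithm should use, and how many [20].

Hevia Fajardo and Lehre [11] proposed that the opponents should differ in how they *rank* the other population. They built two algorithms on this principle and proved polynomial runtimes on $\mathrm{BILINEAR}_{\alpha,\beta}$, where each side has three possible rankings. They closed by asking whether such mechanisms remain effective on intransitive games with many rankings.

We address the general question behind theirs: what can be achieved with rankings alone, and what does it cost? We call an algorithm *ranking-based* if it only compares strategies against a common opponent. Unless stated otherwise, the games are zero-sum, have at most $N$ strategies per player, and have a strict pure equilibrium. No other structure is assumed.

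In Section 4 we identify the obstacle. Take a population of predator–prey pairs in which no member is dominated by a recombination of two others. We prove that its members lie on a circle and rank one another by their distance along it. Long cycles of this kind are thus the only reason why a large population can fail to reject any of its members. We write $c$ for the length of the longest cycle in the game.

In Section 5 we show that an archive which admits random undominated pairs reaches the equilibrium after $O(c\log N)$ admissions in expectation. For $2\le c\le N^{1-\varepsilon}$, this number of opponents is worst-case optimal among all ranking-based algorithms. With unrestricted $c$, they need $\Omega(N)$ opponents, whereas $O(\log N)$ suffice if payoffs against different opponents may be compared. We also treat archives of limited capacity and, with one more parameter, equilibria that are not strict. In Section 6 we replace the archive by niches that have their own opponents. This takes $O(N\log^2N)$ expected comparisons for every $c$, within a factor $O(\log N)$ of the worst-case optimum.

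Two limits should be kept in mind. First, our archive bounds do not include the cost of finding an undominated pair. For bit strings of length $n$ they give archives of size $O(cn)$, but not polynomial runtime, which is impossible for arbitrary games. Second, the two algorithms of [11] also compare worst-case payoffs across opponents. Our lower bounds do not apply to them, and we do not analyse their runtime.

## 2 Related Work

**Archives.** The hall of fame [22], the Nash memory [10] and the incremental Pareto archive [8] retain past opponents. The latter two guarantee monotonic progress if memory is unlimited. De Jong and Pollack [9] ask for opponents that make every possible distinction between members of the population. The DRAUS scheme of [11] similarly stores any opponent that orders two current individuals in a new way, and its authors note that it may grow exponentially. Closest to our way of counting are Rosin and Belew [21]. They bound the number of strategies needed to learn a perfect strategy in a win–lose game in terms of a specification number.

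**Runtime Analysis of Coevolutionary Algorithms.** Lehre [14] introduced the dominance relation that we use, and analysed the PD-CoEA on BILINEAR. Later work covers the local search RLS-PD [12], sparse binary games [15] and impartial games [2]. These analyses concern particular algorithms on structured games. The PD-CoEA and RLS-PD are ranking-based in our sense.

**Saddlepoints and Ordinal Games.** A strict equilibrium is a strict saddlepoint of the payoff matrix. After [17,3], Dallant et al. [7] found it in $O(N)$ randomised time, and Dallant [6] gave a deterministic counterpart. Maiti et al. [18] find it by reading $O(\log^2N)$ rows and columns. These last three algorithms compare entries that share neither a row nor a column. Theorems 3 and 7 show that their bounds cannot be reached without doing so. The information available to a ranking-based algorithm is the response graph studied by Biggar and Shames [4]. Liu et al. [16] use stochastic ranking feedback for regret minimisation and coarse correlated equilibria.

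**Techniques.** Sampling from the points not yet beaten is the idea of pure adaptive search [24]. Lemma 3 uses backwards analysis [23], and its leave-one-out hypothesis follows Clarkson [5] and the inference dimension of Kane et al. [13]. Section 6 borrows the partitioning step and the counting bound familiar from matching nuts and bolts [1].

## 3 Preliminaries

We write $[m]=\{1,\dots,m\}$, and $\mathbf 1[\cdot]$ for an indicator. Logarithms have base 2. The main text gives the ideas of the proofs, and the appendix gives the proofs in full.

**Problem Definition.** A game is a function $g:\mathcal X\times\mathcal Y\to\mathbb R$ with $|\mathcal X|,|\mathcal Y|\le N$, where $N\ge2$. *Predators* $x\in\mathcal X$ (rows) maximise $g$, and *prey* $y\in\mathcal Y$ (columns) minimise it. A pair $(x^*,y^*)$ is an *equilibrium* if
$$g(x,y^*)\le g(x^*,y^*)\le g(x^*,y)\qquad\text{for all }x,y.$$
It is *strict* if the first inequality is strict for $x\ne x^*$ and the second for $y\ne y^*$.

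The *ranking* of a prey $y$ is the order, possibly with ties, that $g(\cdot,y)$ induces on $\mathcal X$. A *duel* between $x$ and $x'$ with *referee* $y$ returns $\operatorname{sign}(g(x,y)-g(x',y))$. Predators rank and referee prey in the same way. A *ranking-based* algorithm may be adaptive, randomised and computationally unbounded, but it accesses $g$ only through duels. Its *evaluation environment* is the set of referees it uses.

**Definition 1 (Dominance [14]).** A pair $(u,w)$ *dominates* $(x,y)$ if
$$g(x,w)\le g(u,w)\le g(u,y).$$
It does so *strictly* if at least one inequality is strict.

Dominance is decided by two duels, with referees $u$ and $w$.

**Lemma 1.** *No equilibrium is strictly dominated. A strict equilibrium is dominated only by itself, and it is the only equilibrium of any subgame that contains it.*

**Cycles.** Let $\mathrm{CYCLE}_m(i,j)=(i-j)\bmod m$ for $i,j\in\{0,\dots,m-1\}$. Up to relabelling and a shift of payoffs, $\mathrm{CYCLE}_2$ is matching pennies and $\mathrm{CYCLE}_3$ is rock–paper–scissors.

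**Definition 2 (Cycle number).** A *cycle of length $m$* in $g$ consists of predators $x_0,\dots,x_{m-1}$ and prey $y_0,\dots,y_{m-1}$ such that every row and every column of the matrix $(g(x_i,y_j))$ is ordered as in $\mathrm{CYCLE}_m$. The *cycle number* $c(g)$ is the greatest length of a cycle.

**Lemma 2.** *The cycle number is at most each of the following:*

*(a) the number of different rankings of the prey;*

*(b) the largest number of different payoffs in a column;*

*(c) $r+1$, if $g(x,y)=\varphi_y(\langle a(x),b(y)\rangle)$ with $a(x),b(y)\in\mathbb R^r$ and strictly increasing functions $\varphi_y$.*

Let $\|x\|$ be the number of 1-bits in $x\in\{0,1\}^n$. By (c), the game $\mathrm{BILINEAR}_{\alpha,\beta}(x,y)=\|y\|(\|x\|-\beta n)-\alpha n\|x\|$ has cycle number at most 2.

The bound (a) can be very loose. For $i,j\in[m]$, let $g(i,j)=2j+3\cdot\mathbf 1[i=j]$, and add a prey $0$ with $g(i,0)=\mathbf 1[i=1]$. For $i<m$, only predator $i$ earns more against prey $i$ than against prey $i+1$. An archive that represents all distinctions between prey therefore needs at least $m-1$ predators. Yet $(1,0)$ is a strict equilibrium, and $c(g)\le2$ by (b).

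**Algorithmic Description.** Algorithm 1 keeps archives $V$ and $W$, and admits only pairs that they cannot reject. Its source of new pairs may be adaptive and biased. For $K\ge1$, a draw from a set $U$ is *$K$-fair* if, given the past, each element has probability at most $K/|U|$. Uniform sampling is 1-fair.

**Algorithm 1: Dominance Archive**

1. Set $V:=\emptyset$ and $W:=\emptyset$.
2. Let $U$ be the set of pairs not dominated by any pair in $V\times W$.
3. If $U=\emptyset$, return $V$ and $W$.
4. Draw $(x,y)$ from $U$ in a $K$-fair way. Add $x$ to $V$ and $y$ to $W$, and go to step 2.

Algorithm 2 has no archive. It divides the candidate pairs according to how they compare with a pivot, and each part then draws its own referees.

**Algorithm 2: Ranking Niches**

1. Set $S:=\mathcal X\times\mathcal Y$, and choose any pair as the *champion*.
2. While $S\ne\emptyset$, set $S:=\mathrm{Split}(S)$.
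3. Return the champion.

The procedure $\mathrm{Split}(S)$ returns $\emptyset$ if $S=\emptyset$. Otherwise it does the following.

1. Draw two pairs independently and uniformly from $S$. The *pivot* $(u,w)$ consists of the predator of the first and the prey of the second.
2. If the pivot is a strict equilibrium of the subgame spanned by it and the champion, make it the champion.
3. For each predator $x$ and each prey $y$ occurring in $S$, compute $\chi(x):=\mathbf 1[g(x,w)\le g(u,w)]$ and $\psi(y):=\mathbf 1[g(u,y)<g(u,w)]$.
4. Let $S_{ab}:=\{(x,y)\in S:\chi(x)=a,\ \psi(y)=b\}$.
5. Discard $S_{10}$, and return $S_{01}\cup\mathrm{Split}(S_{00})\cup\mathrm{Split}(S_{11})$.

### 3.1 A Bound on Archive Growth

The following setting covers all our archives. Let $Z_0\subseteq Z$ be finite sets. For each $A\subseteq Z_0$, let $U(A)\subseteq Z$ be the elements that remain acceptable once $A$ has been admitted. Assume that $U(A')\subseteq U(A)$ whenever $A\subseteq A'$. In a list $z_1,\dots,z_m$ over $Z_0$, with repetitions allowed, call position $k$ *free* if $z_k\in U(\{z_i:i\ne k\})$.

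**Lemma 3.** *Suppose that every list over $Z_0$ has at most $d$ free positions, where $d\ge1$. Draw each $z_{t+1}$ from $U_t:=U(\{z_1,\dots,z_t\})$ in a $K$-fair way. Stop when $U_t=\emptyset$ or when an element outside $Z_0$ is drawn. Then the expected number of draws is at most $12Kd(\log|Z|+1)$.*

At most $d^m$ of the $m!$ orders of a list allow all its entries to be admitted. A long run of admissions is therefore unlikely unless $U_t$ shrinks.

## 4 When Does an Evaluation Environment Give No Signal?

To apply Lemma 3, we need to understand the populations in which no member is rejected by the others. They turn out to have only two possible forms. Either all interactions between different members give the same payoff, or the members form a perfect cycle.

**Theorem 1.** *Let $g$ be any game, and consider a list of $m\ge3$ pairs $(x_i,y_i)$. Suppose that there are no distinct $i,j,k$ such that $(x_i,y_j)$ strictly dominates $(x_k,y_k)$. Then one of the following holds.*

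*(a) The list is flat: all payoffs $g(x_i,y_j)$ with $i\ne j$ are equal.*

*(b) The list can be numbered $0,\dots,m-1$ so that, in every row and column of $(g(x_i,y_j))$, the off-diagonal entries are ordered as in $\mathrm{CYCLE}_m$. In this case $m\le2c(g)+1$.*

*Conversely, there is a list of $c(g)$ pairs in which no $(x_k,y_k)$ is dominated by any $(x_i,y_j)$ with $i,j\ne k$.*

The proof compares the position of an entry in its column with its position in its row. The absence of dominance says that the first never exceeds the second. Their averages are equal, so they agree everywhere, and this forces the two forms.

In a flat list, $(x_i,y_j)$ dominates $(x_k,y_k)$ for all distinct $i,j,k$, though not strictly. If dominance is excluded altogether, only case (b) remains.

## 5 An Archive of Optimal Size

Theorem 1 lets us take $d=2c(g)+1$ in Lemma 3. The algorithm does not need to know $c(g)$.

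**Theorem 2.** *On every game $g$, the expected number of draws of Algorithm 1 is at most*
$$12K\,(2c(g)+1)(2\log N+1).$$
*If $g$ has a strict equilibrium, then the final subgame $V\times W$ contains it and has no other equilibrium.*

Some fairness is necessary. With a single prey we have $c(g)=1$, but a source that always offers the smallest improvement can make $N$ draws.

### 5.1 No Ranking-Based Algorithm Does Better

A cycle can be cut at any point to create an equilibrium, and only the two strategies at the cut reveal this in their rankings. We replace each point of a cycle by a random block. An algorithm must then spend a logarithmic number of referees in most blocks to find the cut.

**Theorem 3.** *There is a constant $b_0$ such that the following holds for all integers $c\ge2$ and $N\ge b_0c$. Consider a ranking-based algorithm that never uses more than $\frac c{50}\log\frac Nc$ referees. There is a game with at most $N$ strategies per player, cycle number at most $c$ and a strict equilibrium, on which it outputs the equilibrium with probability less than $1/3$.*

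**Corollary 1.** *Fix $\varepsilon>0$, let $N$ be sufficiently large, and let $2\le c\le N^{1-\varepsilon}$. Consider the games with at most $N$ strategies per player, cycle number at most $c$ and a strict equilibrium. Among ranking-based algorithms that always output the equilibrium, the least worst-case expected number of referees is $\Theta(c\log N)$. Without a bound on the cycle number, it is $\Theta(N)$.*

The factor $c$ is the price of using only rankings. Suppose that payoffs may be compared across opponents, and let an admitted pair $(u,w)$ reject $(x,y)$ whenever $g(x,w)\le g(u,y)$. Of any two pairs, one rejects the other, and a strict equilibrium is rejected only by itself. Lemma 3 with $d=K=1$ then gives $O(\log N)$ expected draws for every cycle number.

### 5.2 Archives of Limited Capacity

One might hope to save memory by deleting old members. For Algorithm 1, a capacity that is too small by a constant factor can make the number of draws exponential in $\log N$.

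**Theorem 4.** *Let $N$ be sufficiently large and $2\le c\le N^{1/6}$. There is a game with at most $N$ strategies per player, cycle number at most $c$ and a strict equilibrium $(x^*,y^*)$ with the following property. Run Algorithm 1 with uniform sampling, and delete members by any rule so that $|V|+|W|\le\frac c6\log N$ at every execution of step 2. Then the expected number of draws until $x^*$ or $y^*$ appears is $\Omega(N^{1/4})$.*

### 5.3 Equilibria That Are Not Strict

The equilibria of BILINEAR, for integral $\alpha n$ and $\beta n$, are not strict. To cover such games we change Algorithm 1 in three ways.

- Step 2 uses strict dominance.
- The algorithm stops when the drawn pair $(x,y)$ is an equilibrium.
- Otherwise it adds $x$, $y$ and a fixed best response to each.

The equilibrium test and the best responses need only the rankings of $x$ and $y$. Flat lists now matter, and a second parameter controls them.

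**Definition 3 (Hiding number).** Let $s(g)$ be the largest $m\ge0$ for which there are a value $v$, predators $x_1,\dots,x_m$ and prey $y_0,\dots,y_m$ with
$$g(x_i,y_0)=v\qquad\text{and}\qquad g(x_i,y_j)<v\iff i=j\qquad(i,j\in[m]),$$
or for which the same holds with the players exchanged and the inequality reversed.

If no ranking has ties, then $s(g)\le1$. For BILINEAR, $s(g)\le2$, since a monotone function of the number of 1-bits cannot single out the middle one of three strategies.

**Theorem 5.** *On every game with an equilibrium, the modified algorithm finds one after at most $12K\max\{2c(g)+1,\,6s(g)\}(2\log N+1)$ draws in expectation. Moreover, on games with an equilibrium, $c(g)\le2$ and $s(g)\le s$, a ranking-based algorithm needs $\Omega(s)$ referees in the worst case to succeed with probability $1/2$.*

## 6 Handling Long Cycles Without an Archive

Long cycles force an algorithm to use many referees. They do not force every referee to judge every strategy, and Algorithm 2 exploits this.

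In a call of Split, the pairs in $S_{10}$ are dominated by the pivot, and those in $S_{01}$ are postponed. The symmetry behind Theorem 1 shows that, on average, at least as many pairs are discarded as postponed. If few pairs are discarded, most fall into $S_{00}$ or $S_{11}$. These two *niches* share no strategy, so each can use its own referees at no extra cost.

**Theorem 6.** *On every game with a strict equilibrium and at most $N$ strategies per player, Algorithm 2 returns the equilibrium and uses $O(N\log^2N)$ duels in expectation.*

On a cycle with hidden labels, an algorithm must match many predators to their prey before it finds the cut. This is as hard as sorting.

**Theorem 7.** *Consider a ranking-based algorithm that uses at most $\frac1{15}N\log N$ duels. There is an $N\times N$ game with a strict equilibrium on which it outputs the equilibrium with probability at most $\frac14+o(1)$.*

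## 7 Conclusions

For finding a strict equilibrium, a large number of rankings is not in itself an obstacle. The worst-case size of a ranking-based evaluation environment is set by the longest cycle, and for $2\le c\le N^{1-\varepsilon}$ a simple dominance archive attains the optimal order $c\log N$. Niching keeps the number of duels nearly linear in $N$ for every cycle number.

A factor $\log N$ remains between Theorems 6 and 7. It is also open on which games standard mutation can supply undominated pairs quickly and with polynomial $K$. On such games, with polynomial cycle number, Theorem 2 would give polynomial runtime.

## Appendix

### A Proofs for Section 3

*Proof of Lemma 1.* If $(u,w)$ dominates an equilibrium $(x^*,y^*)$, then
$$g(x^*,y^*)\le g(x^*,w)\le g(u,w)\le g(u,y^*)\le g(x^*,y^*).$$
All terms are equal, so the dominance is not strict. If the equilibrium is strict, equality forces $w=y^*$ and $u=x^*$. The last claim follows because an equilibrium of a subgame dominates every pair of that subgame. ∎

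*Proof of Lemma 2.* Take a cycle of length $m\ge2$. Its prey have $m$ different rankings, and each of its columns has $m$ different payoffs. This gives (a) and (b).

For (c), put $d_i=a(x_{i+1})-a(x_i)$, with indices modulo $m$. Then $\sum_id_i=0$, and $\langle d_i,b(y_j)\rangle>0$ unless $j=i+1$. Suppose that $\sum_i\lambda_id_i=0$, and let $\lambda_l$ be the least coefficient. Then
$$\sum_{i\ne l}(\lambda_i-\lambda_l)\langle d_i,b(y_{l+1})\rangle=0,$$
so all coefficients are equal. Hence the $d_i$ span a space of dimension $m-1$, and $m-1\le r$. ∎

*Proof of Lemma 3.* Call a list *feasible* if $z_k\in U(\{z_1,\dots,z_{k-1}\})$ for every $k$. In a feasible list, the last position is free and the preceding entries form a feasible list. By induction, at most $d^m$ permutations turn a given list of length $m$ into a feasible one.

Let $S\subseteq Z_0$. Each feasible list in $S^m$ arises from exactly $m!$ combinations of a list and a permutation. So $S^m$ contains at most $|S|^md^m/m!$ feasible lists.

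Divide the run into phases of $m=\lceil4eKd\rceil$ draws. Condition on the past at the start $t$ of a phase, and put $u=|U_t|$. The phase *fails* if, at its end, the process has not stopped and $|U_{t+m}|>u/2$. By monotonicity, the draws of a failed phase form a feasible list over $U_t\cap Z_0$, and each is made from a set of more than $u/2$ elements. The probability of failure is therefore at most
$$\frac{u^md^m}{m!}\Big(\frac{2K}u\Big)^m\le\Big(\frac{2eKd}m\Big)^m\le2^{-m}.$$
At most $\log|Z|+1$ phases can succeed. Since $m\ge11$ and $m\le11.9Kd$, the expected number of draws is at most
$$\frac{m(\log|Z|+1)}{1-2^{-m}}\le12Kd(\log|Z|+1).\qquad∎$$

### B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Write $a_{ij}=g(x_i,y_j)$. For distinct $i,j,k$, define
$$\sigma(i,j,k)=\operatorname{sign}(a_{ij}-a_{kj}),\qquad\tau(i,j,k)=\operatorname{sign}(a_{ij}-a_{ik}).$$
The pair $(x_i,y_j)$ strictly dominates $(x_k,y_k)$ exactly when $\sigma\ge0\ge\tau$ and the two are not both zero. This is equivalent to $\sigma>\tau$. So the hypothesis says that $\sigma\le\tau$ on every triple.

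Exchanging $i$ and $k$ negates $\sigma$, and exchanging $j$ and $k$ negates $\tau$. Both functions therefore sum to zero over all triples, and hence $\sigma=\tau$. It follows that $\sigma$ is negated by every transposition of its arguments and is unchanged by rotations.

*Case 1: $\sigma(i,j,k)=0$ for some triple.* Let $l$ be any further index. Since $a_{ij}=a_{kj}$, we have $\sigma(i,j,l)=\sigma(k,j,l)=-\sigma(j,k,l)$. The same applies to the rotations of $(i,j,k)$, so
$$\sigma(i,j,l)=-\sigma(j,k,l)=\sigma(k,i,l)=-\sigma(i,j,l).$$
All three values vanish. Thus replacing one index of a vanishing triple gives another vanishing triple, and $\sigma=\tau=0$ everywhere. The off-diagonal entries are then constant in each row and each column. As $m\ge3$, any two rows have off-diagonal entries in a common column. So the list is flat.

*Case 2: $\sigma$ never vanishes.* Give one pair the number $0$, and number the others so that $a_{10}<a_{20}<\dots<a_{m-1,0}$. For $0<j<k$, this gives $\sigma(0,j,k)=\sigma(k,0,j)=1$.

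Now let $0<i<j<k$. From $\sigma(i,j,0)=\sigma(0,i,j)=1$ we get $a_{ij}>a_{0j}$. From $\sigma(0,j,k)=1$ we get $a_{0j}>a_{kj}$. Hence $\sigma(i,j,k)=1$.

So $\sigma=\tau=1$ on the rotations of increasing triples, and $\sigma=\tau=-1$ on all other triples. The triples of the first kind are exactly those with $(k-j)\bmod m<(i-j)\bmod m$. They are also exactly those with $(i-k)\bmod m<(i-j)\bmod m$. This is the order claimed in (b).

Let $r=\lfloor m/2\rfloor$, and take the predators $x_{2p+1}$ and the prey $y_{2q}$ for $0\le p,q<r$. All entries of this subgame are off-diagonal. If $t=(p-q)\bmod r$, then $(2p+1-2q)\bmod m$ is $2t+1$ or $2t+2$. Every row and column of the subgame is therefore ordered as in $\mathrm{CYCLE}_r$. Hence $r\le c(g)$ and $m\le2c(g)+1$.

For the converse, take the pairs $(x_k,y_k)$ of a cycle of length $m=c(g)$. If $(x_i,y_j)$ dominates $(x_k,y_k)$, then
$$(k-j)\bmod m\ \le\ (i-j)\bmod m\ \le\ (i-k)\bmod m.$$
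By the first inequality, the third term equals the second minus the first. The second inequality then forces $j=k$. ∎

*Proof of Theorem 2.* Let $Z_0=Z=\mathcal X\times\mathcal Y$. Let $U(A)$ consist of the pairs not dominated by any combination of a predator and a prey from $A$. If a list has at least three free positions, their entries satisfy the hypothesis of Theorem 1. They cannot be flat, because they would then be dominated. So there are at most $2c(g)+1$ free positions, and Lemma 3 gives the bound.

At termination, every pair is dominated by a pair in $V\times W$. The claim about the equilibrium follows from Lemma 1. ∎

### C Proofs of Theorems 3 and 4

**The construction.** Let $q,b\ge1$, and let $\mathcal X$ and $\mathcal Y$ be disjoint copies of $\mathbb Z_q\times[b]$. The first coordinate of a strategy is its *block*. For a family $B=(B_i)_{i\in\mathbb Z_q}$ of binary $b\times b$ matrices, define
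$$h_B\big((i,r),(j,r')\big)=\begin{cases}(i-j)\bmod q&\text{if }i\ne j,\\ q\,B_i(r,r')&\text{if }i=j.\end{cases}$$

Let $z^*=(x^*,y^*)$ be a pair with both strategies in block $k$. Obtain $B^*$ from $B$ by setting the row of $x^*$ in $B_k$ to 1 and the column of $y^*$ to 0, leaving their common entry unchanged. For each block $j$, let $\theta_j\in[q]$ be congruent to $k-j$ modulo $q$. Define $g=g_{B,z^*}$ by $g(z^*)=q$ and, for any other pair $z$ whose prey is in block $j$,
$$g(z)=h_{B^*}(z)+q\cdot\mathbf 1[h_{B^*}(z)\ge\theta_j].$$

**Lemma 4.** *In every row and column, $g$ orders the entries other than $z^*$ as $h_{B^*}$ does. The pair $z^*$ is a strict equilibrium of $g$, and $c(g)\le q+1$.*

*Proof.* Within a column the threshold $\theta_j$ is fixed. So, away from $z^*$, the payoff $g$ is a strictly increasing function of $h_{B^*}$ there.

Consider a row in block $i$, and put $\eta=(i-k)\bmod q$. An entry $t\in\{0,\dots,q\}$ of $h_{B^*}$ in column block $j$ satisfies $t\equiv i-j$, so $\theta_j\equiv t-\eta\pmod q$. If $t>\eta$, then $\theta_j=t-\eta\le t$. If $t\le\eta$, then $\theta_j=t-\eta+q>t$. Thus $q$ is added exactly when $t>\eta$, which is again a fixed threshold.

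In the row of $x^*$, all other entries have $t\ge1>\eta=0$, so $g\ge q+1$. In the column of $y^*$, all other entries have $t\le q-1<\theta_k$, so $g\le q-1$. Hence $z^*$ is a strict equilibrium.

Finally, a cycle of length at least 2 contains a prey other than $y^*$. Its column has at most $q+1$ different payoffs, so $c(g)\le q+1$. ∎

**Hidden pairs.** In the rest of this section, let $q=c-1$, $b=\lfloor N/c\rfloor$ and $\ell=\lfloor\frac12\log b\rfloor$. Under the hypotheses of either theorem, we may assume that $b$ exceeds any fixed constant.

Call a binary $b\times b$ matrix *regular* if, for every $t\le\ell$:

- any $t$ columns are all 1 in at least $0.95\,b2^{-t}$ rows;
- any $t$ rows are all 0 in at least $0.95\,b2^{-t}$ columns.

In a uniformly random matrix, each such count is binomial with mean $\mu\ge\sqrt b$. By the Chernoff bound [19], it is below $0.95\mu$ with probability at most $e^{-\mu/800}$. So the matrix is regular with probability at least $1-2(b+1)^\ell e^{-\sqrt b/800}\ge0.95$.

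Let $E$ be a set of strategies, and let $n_k$ be the number of its predators and prey in block $k$. A pair $(x,y)$ in block $k$ is *hidden from $E$* if:

- $x,y\notin E$;
- $B_k$ is 1 between $x$ and every prey of $E$ in block $k$;
- $B_k$ is 0 between every predator of $E$ in block $k$ and $y$.

If such a pair is chosen as $z^*$, then passing from $B$ to $B^*$ changes no row or column belonging to $E$.

Let $H_k$ count the hidden pairs in block $k$. Suppose that $B_k$ is regular, that $n_k\le\ell$, and that $t$ of these $n_k$ strategies are prey. Then at least $0.95\,b2^{-t}-\ell\ge0.9\,b2^{-t}$ predators qualify as $x$. Likewise, at least $0.9\,b2^{-(n_k-t)}$ prey qualify as $y$. Hence
$$H_k\ge0.81\,b^2\,2^{-n_k}.\tag{1}$$

*Proof of Theorem 3.* Choose $B$ uniformly. Independently, choose $z^*$ uniformly among the $qb^2$ pairs within a block. By Lemma 4, the game $g_{B,z^*}$ is of the required kind. By averaging, it suffices to show that every deterministic algorithm fails on it with probability greater than $2/3$.

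Count the predator of the output as one more referee. Since $q\ge c/2$ and $\ell\ge\frac12\log\frac Nc-\frac32$, the number of referees is at most
$$\tfrac c{50}\log\tfrac Nc+1\le q\ell/10$$
when $b_0$ is large enough.

The *reference run* for $B$ is the run on $h_B$, stopped if it is about to exceed its budget. Its *record* consists of its set $E$ of referees and all entries of $B$ in their rows and columns. Any family that agrees with these entries produces the same record. So, for uniform $B$, a possible record $R$ with $e(R)$ entries has probability $P(R)=2^{-e(R)}$. The record determines the hidden pairs, and hence all $n_k$ and $H_k$.

Fix $R$ and a pair $z^*$ in block $k$ that is hidden according to $R$. Exactly $n_k$ of the recorded entries are overwritten in the definition of $B^*$, and they receive the values that $R$ prescribes. The other recorded entries of $B^*$ are independent and uniform. Given $z^*$, the family $B^*$ therefore has record $R$ with probability $2^{n_k}P(R)$.

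In this event, neither $x^*$ nor $y^*$ is a referee. By Lemma 4, the run on $g_{B,z^*}$ coincides with the reference run for $B^*$, so it does not output $x^*$. Summing over $R$ and $z^*$ gives
$$\Pr[\text{failure}]\ \ge\ \sum_RP(R)\sum_k\frac{2^{n_k}H_k}{qb^2}\ =\ \mathbb E_B\Big[\frac1q\sum_k\frac{2^{n_k}H_k}{b^2}\Big].$$
At most a tenth of the blocks have $n_k>\ell$, and in expectation at most a twentieth are not regular. By (1), the right-hand side is at least $0.81\cdot0.85>2/3$. ∎

*Proof of Corollary 1.* For the upper bound, run Algorithm 1 with $K=1$. Its referees are the members of $V$ and $W$, and their rankings identify the equilibrium of $V\times W$. So Theorem 2 applies.

For the lower bound, stop an algorithm before it exceeds twice its worst-case expected number of referees. By Markov's inequality, it still succeeds with probability at least $1/2$. Now apply Theorem 3, with $\log(N/c)\ge\varepsilon\log N$. For the last claim, take $c=\lfloor N/b_0\rfloor$, and note that there are at most $2N$ possible referees. ∎

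*Proof of Theorem 4.* Take a family $B$ of regular matrices and any pair $z^*$ within a block, and let $g=g_{B,z^*}$. Consider a draw before which neither $x^*$ nor $y^*$ has appeared, and put $E=V\cup W$. Since $b\ge N^{5/6}/2$, for large $N$ we have
$$q(\ell+1)>\tfrac c4\log b\ge\tfrac c6\log N\ge|E|.$$
So some block contains at most $\ell$ members of $E$. By (1), at least $0.81\,b^{3/2}$ pairs are hidden from $E$ with respect to $B$. They are also hidden with respect to $B^*$, because the columns of $E$ only gain ones and its rows only gain zeros.

Let $z$ be such a pair. By Lemma 4, the members of $E$ have the same rankings in $g$, in $h_{B^*}$ and in $g_{B^*,z}$. In the last game, $z$ is a strict equilibrium outside $V\times W$. By Lemma 1, no pair in $V\times W$ dominates it there. This depends only on the rankings of $E$, so the same is true in $g$.

Hence $|U|\ge0.81\,b^{3/2}=\Omega(N^{5/4})$. At most $2N$ pairs contain $x^*$ or $y^*$. Each draw therefore produces one of them with conditional probability $O(N^{-1/4})$, which proves the claim. ∎

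### D Proof of Theorem 5

Let $Z=\mathcal X\times\mathcal Y$, and let $Z_0$ be the set of pairs that are not equilibria. Let $U(A)$ consist of the pairs not strictly dominated by the archives built from $A$, including the best responses. By Lemma 1, $U(A)$ contains every equilibrium. The process of Lemma 3 can therefore stop only by drawing one.

Let $(x_1,y_1),\dots,(x_m,y_m)$ be the entries at the free positions of a list over $Z_0$, and suppose that $m>2c(g)+1$. It suffices to show that $m\le6s(g)$. By Theorem 1, there is a value $v$ with $g(x_i,y_j)=v$ for all $i\ne j$.

Let $\bar y_k$ and $\bar x_k$ be the chosen best responses to $x_k$ and $y_k$. If $g(x_k,\bar y_k)\ge v\ge g(\bar x_k,y_k)$, then $(x_k,y_k)$ is an equilibrium. So one of these two inequalities fails for every $k$. By symmetry, assume that $g(x_k,\bar y_k)<v$ for all $k$ in a set $I$ with $|I|\ge m/2$.

Fix $j\in I$. At most one index $i\ne j$ has $g(x_i,\bar y_j)<v$. Otherwise, name two such indices $i,k$ so that
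$$g(x_k,\bar y_j)\le g(x_i,\bar y_j)<v=g(x_i,y_k).$$
Then $(x_i,\bar y_j)$ strictly dominates $(x_k,y_k)$, although position $k$ is free.

Join each $j\in I$ to its exceptional index $i$, if that index exists and lies in $I$. Every subgraph of the resulting graph has at most as many edges as vertices, so it has a vertex of degree at most 2. The graph is therefore 3-colourable, and it has an independent set $J$ of size $\lceil m/6\rceil<m$. The predators $x_j$ and prey $\bar y_j$ for $j\in J$, together with any prey $y_l$ with $l\notin J$, satisfy Definition 3. Hence $m\le6s(g)$, and Lemma 3 gives the upper bound.

For the lower bound, we use the familiar obstruction for non-strict saddlepoints [17,7]. Let $s\ge2$, $\mathcal X=[s]$ and $\mathcal Y=\{0,\dots,s\}$. Put $h(i,0)=0$ and $h(i,i)=-1$, and let all other entries be 1. Choose $k\in[s]$ uniformly, and obtain $g$ by changing $h(k,k)$ to 1.

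The only equilibrium of $g$ is $(k,0)$. We have $c(g)\le2$ by Lemma 2(b), and $s(g)\le s$ because there are only $s$ predators. Only predator $k$ and prey $k$ rank differently in $g$ and $h$. A deterministic algorithm with at most $r$ referees can thus succeed only if its run on $h$ uses or outputs the index $k$. This has probability at most $(r+1)/s$. Averaging extends the bound to randomised algorithms. ∎

### E Proofs for Section 6

*Proof of Theorem 6.* Consider a call of Split on $S\ne\emptyset$. Let $(x,y)$ and $(x',y')$ be two further independent uniform draws from $S$. Given $w$, the predators $u,x,x'$ are independent and identically distributed. Given $u$, so are the prey $w,y,y'$.

By symmetry, $\Pr[\chi(x)=1]\ge\frac12\ge\Pr[\psi(y)=1]$. Subtracting $\Pr[\chi(x)=\psi(y)=1]$ from both sides gives
$$\mathbb E|S_{10}|\ge\mathbb E|S_{01}|.\tag{2}$$

If both further draws lie in $S_{00}$, then $u$ has strictly the lowest payoff of $u,x,x'$ against $w$. If both lie in $S_{11}$, then $w$ has strictly the highest payoff of $w,y,y'$ against $u$. Each event has probability at most $1/3$, so
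$$\mathbb E\big[|S_{00}|^2+|S_{11}|^2\big]\le\tfrac23|S|^2.\tag{3}$$

Call one iteration of the main loop a *round*, and condition on its initial set. By (3), the sum of the squared sizes of the niches at recursion depth $t$ has expectation at most $(2/3)^tN^4$. The expected number of depths with a non-empty niche is thus at most $\sum_{t\ge0}\min\{1,(2/3)^tN^4\}=O(\log N)$.

Niches at the same depth share no predator and no prey. Step 3 of Split therefore costs at most $2N$ duels per depth. There are at most $N$ non-empty niches per depth, and step 2 costs at most two duels in each. So a round costs $O(N\log N)$ duels in expectation.

During a round, each pair is almost surely either discarded or postponed. Summing (2) over all calls shows that at most half of the pairs are postponed in expectation. Round $r+1$ therefore takes place with probability at most $\min\{1,N^22^{-r}\}$. These probabilities sum to $O(\log N)$, so the expected total is $O(N\log^2N)$ duels.

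Every pair is eventually discarded, and a discarded pair is dominated by the current pivot. By Lemma 1, the strict equilibrium is itself the pivot when it is discarded, so it becomes the champion. By Lemma 1 again, no other pair can replace it. ∎

*Proof of Theorem 7.* Use the construction of Appendix C with $q=N$, $b=1$ and $B=0$, so that $h_{B^*}=\mathrm{CYCLE}_N$. Rename the predators by a uniformly random permutation $\pi$. Independently, choose $z^*=(\pi(k),k)$ with $k$ uniform. By averaging, it suffices to consider a deterministic algorithm with at most $Q\le\frac1{15}N\log N$ duels.

Run the algorithm for at most $Q$ duels on the renamed $\mathrm{CYCLE}_N$. Let $T$ be the set of pairs that it compares or outputs, so $|T|\le2Q+1$. If $z^*\notin T$, then by Lemma 4 the run on the actual game is the same, and it fails. Let $D$ count the pairs $(\pi(j),j)$ in $T$. The success probability is then at most $\mathbb E[D]/N$.

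Put $r=\lceil N/4\rceil$. The answers to the duels determine $T$, so there are at most $3^Q$ possible sets $T$. Each has at most $2^{2Q+1}$ subsets of size $r$. A fixed set of $r$ pairs consists only of pairs $(\pi(j),j)$ with probability at most $(N-r)!/N!\le1/r!$. Hence
$$\Pr[D\ge r]\le\frac{2\cdot12^Q}{r!}=o(1),$$
because $\log r!=(\frac14-o(1))N\log N$ and $\frac{\log12}{15}<\frac14$. It follows that $\mathbb E[D]/N\le\frac14+o(1)$. ∎
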